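# Boundary control of the heat equation with pointwise gradient state constraints: regular multipliers and the dual central path

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex optimal control problems with $L^2$ control cost for the homogeneous heat equation on a smooth bounded domain in $\mathbb R^d$, $d\ge2$. The initial temperature is uniform and the control is the heat flux through the whole boundary. The modulus of the temperature gradient is bounded by a constant at every point, up to the controlled boundary. Such problems have no Slater point. Suppose that the domain is convex or the time horizon is short, and that the objective has a smoothing property which holds for tracking functionals with $H^1$ data. We prove that the Lagrange multiplier is unique among measures, and that it is a function on the lateral boundary which lies in $L^p$ for $p<(2d+2)/(2d+1)$. As a consequence, the multipliers of barrier methods of any order converge weakly-$*$ to this function.

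**Key words.** gradient state constraints, parabolic boundary control, regular Lagrange multipliers, interior point method

**AMS subject classifications.** 49K20, 49N60, 90C51

## 1. Introduction

A workpiece is usually cooled through its surface, and it may crack if the temperature gradient becomes too large. By the maximum principle, the largest gradient occurs on the surface, where the control acts. This leads to parabolic boundary control problems with a pointwise gradient bound that extends to the controlled boundary.

Cooling is the first application named by Schiela and Wollner [16] in their analysis of barrier methods for gradient constraints. Their theory requires a continuous control-to-state map into $C^1$ on the constrained set, together with a Slater point, and it yields multipliers that are measures. Hypotheses of the same kind underlie the optimality conditions in [4], the Moreau–Yosida approach in [9], and the interior point theories in [1, 15]. They fail for the problem just described. The normal component of the gradient is the control itself, so the feasible set has empty interior in every $L^p$ with $p<\infty$.

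For parabolic equations, gradient constraints of integral type are treated in [5, 11]. Regular multipliers are known for mixed control-state constraints [18], where the state enters through a smoothing operator. Here the tangential gradient is a singular integral of the control and is no smoother than the control. Pointwise bounds of this order occur for holomorphic functions [2], where the multiplicative structure of Hardy spaces is available. We know of no earlier result on regularity or uniqueness of the multiplier in the problem considered here.

We treat a uniform initial temperature, no heat source, a constant gradient bound, and flux control on the whole of a smooth boundary. The objective has to satisfy Assumption 1 below. The geometry has to satisfy Assumption 2, which holds for every convex domain and every horizon, and for every domain if the horizon is short. Our main result, Theorem 2.3, states that the multiplier is then unique and is an $L^p$ function with $p>1$. It holds in every dimension, without any assumption on the active set or on strict complementarity.

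The mechanism can be seen from a formal computation. The linearized constraint is an oblique derivative in the direction $\nabla u$. It is elliptic except where the flux $q=\partial_nu$ vanishes. At an active point with $q=0$,
$$\nabla_\Gamma u\cdot\nabla_\Gamma q=\tfrac12\partial_n|\nabla u|^2+\mathrm{II}(\nabla_\Gamma u,\nabla_\Gamma u),$$
where $\mathrm{II}$ is the second fundamental form. On a convex domain this is positive by Hopf's lemma. Thus the constraint itself enforces the transversality known from the theory of tangential oblique derivative problems [8, 10].

That theory needs a smooth vector field, whereas our $\nabla u$ is not even known to be continuous. We therefore work at a finite scale $\rho$. We first show that, in the mean with respect to the multiplier, $\nabla u$ oscillates by $O(\rho)$ up to logarithms. An entropy estimate for the mollified multiplier then gains half a derivative, which absorbs the logarithms. We use three known ideas: regularity by comparison of primal and dual solutions [14], mollification and renormalization of transport equations [7], and nonlinear test functions for equations with $L^1$ data [3].

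Section 2 states the problem and the main theorem. Section 3 collects estimates for boundary operators, and section 4 proves the theorem. Section 5 deduces convergence of the dual central path.

## 2. Gradient constrained boundary control problems

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded domain with $C^\infty$ boundary $\Gamma$ and outer normal $n$. Put $\Omega_T=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. The scalar product of $L^2(\Sigma)$ is $\langle\cdot,\cdot\rangle$. For $q\in L^2(\Sigma)$ let $u=Sq$ be the weak solution of
$$\partial_tu-\Delta u=0\ \text{ in }\Omega_T,\qquad \partial_nu=q\ \text{ on }\Sigma,\qquad u(0)=0.$$
We consider
$$\min\ j(q)=j_1(q)+\frac\alpha2\|q\|^2_{L^2(\Sigma)}\qquad\text{s.t.}\qquad|\nabla Sq|\le1\ \text{ in }\Omega_T. \tag{2.1}$$

*Assumption 1.* We have $\alpha>0$, and $j_1:L^2(\Sigma)\to\mathbb R$ is convex, continuously differentiable and bounded below. For feasible $q$, the gradient $z=j_1'(q)$ satisfies $\partial_tz,\nabla_\Gamma z,\nabla_\Gamma^2z\in L^1(\Sigma)$.

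Let $\kappa(x)$ be the smallest principal curvature of $\Gamma$, with $\kappa\ge0$ for convex $\Omega$. Let $\omega$ solve the heat equation in $\Omega$ with initial value $1$ and Dirichlet values $0$. Put $\gamma=-\partial_n\omega(\cdot,T)$.

*Assumption 2.* $c_0:=\min_\Gamma(\gamma+\kappa)>0$.

*Example 2.1.* Hopf's lemma gives $\gamma>0$, so Assumption 2 holds for all $T$ if $\Omega$ is convex. The heat kernel bound (F4) below gives $\gamma\ge cT^{-1/2}$ for small $T$. Hence the assumption holds for every $\Omega$ if $T\le T_0(\Omega)$.

*Example 2.2.* Let $c_1,c_2\ge0$, $u_d\in L^2(0,T;H^1(\Omega))$, $u_T\in H^1(\Omega)$, and
$$j_1(q)=\frac{c_1}2\|u-u_d\|^2_{L^2(\Omega_T)}+\frac{c_2}2\|u(T)-u_T\|^2_{L^2(\Omega)}.$$
Then $z$ is the trace of the solution of a backward Neumann problem. By maximal regularity, the part generated by $u-u_d$ lies in $L^2(0,T;H^3)\cap H^1(0,T;H^1)$. For feasible $q$ the terminal value lies in $H^1$. For $5/2<s<3$, the part it generates has $H^s$ norm $O((T-t)^{-(s-1)/2})$, and its time derivative obeys the same bound in $H^{s-2}$. This bound is integrable in time, so the trace theorem gives Assumption 1.

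The feasible set is closed and convex and contains $0$. Thus (2.1) has a unique solution $\bar q$, with state $\bar u$. We write $g=j'(\bar q)=\alpha\bar q+z$. Let $\mathcal T$ be the space of smooth controls that vanish near $t=0$. Their states are smooth on $\overline\Omega_T$.

**Definition 2.1.** *A measure multiplier is an $\mathbb R^d$-valued Radon measure $\sigma$ on $\overline\Omega_T$ such that*
$$\langle g,h\rangle+\int\nabla Sh\cdot d\sigma=0\quad\forall h\in\mathcal T,\qquad\quad|\sigma|(\overline\Omega_T)\le-\langle g,\bar q\rangle. \tag{2.2}$$

If $\bar q\in\mathcal T$, the inequality says exactly that $\sigma=\nabla\bar u\,\lambda$ with a measure $\lambda\ge0$ supported in the active set. The form (2.2) remains meaningful when $\nabla\bar u$ is discontinuous.

**Lemma 2.2.** *Under Assumption 1 a measure multiplier exists.*

*Proof.* Every feasible $h$ satisfies $\langle g,h-\bar q\rangle\ge0$. By scaling, $|\langle g,h\rangle|\le-\langle g,\bar q\rangle\|\nabla Sh\|_{C(\overline\Omega_T)}$ on $\mathcal T$. Now apply the theorems of Hahn–Banach and Riesz. ∎

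For $X=(x,t)$ and $Y=(y,t')$ in $\Gamma\times\mathbb R$ put $|X-Y|=\max(|x-y|,|t-t'|^{1/2})$, and let $D=d+1$. For $0<s<1$, let $W^s_p(\Sigma)$ consist of all $f\in L^p(\Sigma)$ with
$$\iint|f(X)-f(Y)|^p\,|X-Y|^{-D-sp}\,dX\,dY<\infty .$$
In particular $W_2^s=H^{s,s/2}$.

**Theorem 2.3.** *Let Assumptions 1 and 2 hold. Then (2.1) has exactly one measure multiplier. It is concentrated on $\Sigma$ and equals $\lambda\nabla\bar u\,dS\,dt$, where*
$$\lambda\in L^p(\Sigma)\cap W^s_1(\Sigma)\qquad\text{for all }1\le p<\frac{2d+2}{2d+1},\quad 0<s<\frac12 .$$
*The function $\lambda$ is the only solution in $L^1(\Sigma)$ of*
$$\lambda\ge0,\qquad\lambda(1-|\nabla\bar u|^2)=0,\qquad\langle g,h\rangle+\int_\Sigma\lambda\,\nabla\bar u\cdot\nabla Sh=0\quad\forall h\in\mathcal T. \tag{2.3}$$
*Moreover, $\bar q\in H^{s,s/2}(\Sigma)$ for all $s<1$.*

The boundary values of $\nabla\bar u$ are defined in section 3. We do not know whether the exponents are optimal, or whether Assumption 2 can be removed.

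## 3. Boundary operators and smoothing

We write $A\lesssim B$ for $A\le CB$, with $C$ independent of all scales. In a derivative $\partial^\beta$ on $\Gamma\times\mathbb R$, time derivatives count twice in $|\beta|$. The backward cylinder
$$C_R(X)=\{Y:\ |X-Y|<R,\ t'<t\}$$
has measure comparable to $R^D$ for $R\le1$. The mean of $f$ over it is denoted by $[f]_{R,X}$. The radii $\rho$ and $R$ are dyadic, and $\rho$ is small. Functions on $\Sigma$ are extended by zero.

Let $\Psi^k$ be the class of parabolic pseudodifferential operators of order $k$ on $\Gamma\times\mathbb R$ that commute with time translations and have kernels supported in $0\le t-t'\le C$. Their local symbols satisfy
$$|\partial_x^{\beta_1}\partial_\nu^{\beta_2}\partial_{\nu_0}^{i}\mathfrak a(x,\nu,\nu_0)|\lesssim(1+|\nu|+|\nu_0|^{1/2})^{k-|\beta_2|-2i}.$$
A *$\rho$-bump at $X$* is a function $f$ such that $|\partial^\beta f(Y)|\le C_{\beta,m}\rho^{-D-|\beta|}(1+|X-Y|/\rho)^{-m}$ for all $\beta$ and $m$.

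Let $N$ be the Dirichlet-to-Neumann operator of the heat equation. We cut off the kernels of $N$ and $N^{-1}$ smoothly at time lags larger than $T+1$. This changes nothing on $(0,T+1)$ for data that vanish for $t<0$. We use the following known facts.

**(F1)** We have $N\in\Psi^1$ and $N^{-1}\in\Psi^{-1}$. Orders add under composition, and the commutator of scalar operators is one order lower than their product. Operators in $\Psi^0$ are bounded on $L^2$. See [12, 13] and also [6].

**(F2)** If $A\in\Psi^k$, $k\ge0$, and $f$ is a $\rho$-bump at $X$, then
$$|Af(Y)|+|A^*f(Y)|\lesssim(\rho+|X-Y|)^{-D-k}.$$
This follows from a dyadic decomposition of the symbol. The frequency $1/r$ contributes at most $Cr^{-D-k}(1+|X-Y|/r)^{-m}$, with an additional rapidly decreasing factor for $r<\rho$.

**(F3)** The semigroup $P_s=e^{s\Delta_\Gamma}$ is symmetric and Markovian. Its kernel and the derivatives of its kernel satisfy Gaussian upper bounds. For small $s$ and $|x-y|\le\sqrt s$ we have $P_s(x,y)\gtrsim s^{-(d-1)/2}$.

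**(F4)** For $0<s\le T+1$, the Dirichlet heat kernel of $\Omega$ is bounded above and below, with different constants, by expressions of the form
$$C\min\big(1,\operatorname{dist}(x,\Gamma)\operatorname{dist}(y,\Gamma)/s\big)\,s^{-d/2}e^{-c|x-y|^2/s}.$$
See [17, 19].

Put $V\zeta=\nabla_\Gamma\zeta+nN\zeta$ and $G=VN^{-1}\in\Psi^0$. For $q\in\mathcal T$, the field $\nabla Sq$ is the Poisson integral of $Gq$. By density this holds for all $q\in L^2(\Sigma)$. So $Gq$ is the boundary value of $\nabla Sq$, and $q$ is feasible if and only if $|Gq|\le1$ a.e. on $\Sigma$. In that case
$$|\nabla Sq|\le1-\omega\quad\text{in }\Omega\times[0,T]. \tag{3.1}$$
Symmetry of the Hessian of $Sq$, and density again, show that $v=Gq$ satisfies
$$\mathcal Cv:=\nabla_\Gamma(n\cdot v)-(Nv)_{\tan}-(\nabla_\Gamma n)v=0\quad\text{for }t<T. \tag{3.2}$$

To use the maximum principle without principal values, we approximate $N$ by difference quotients. Let $F$ be smooth and zero for $t\le0$, and let $U$ be its caloric extension. On $\Sigma'=\Gamma\times(0,T+1)$ put $N_\varepsilon F(x,t)=(F(x,t)-U(x-\varepsilon n,t))/\varepsilon$. Schauder estimates give $|NF-N_\varepsilon F|\lesssim\varepsilon\|F\|_{C^4}$. Moreover,
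$$N_\varepsilon F(X)=\gamma_\varepsilon(X)F(X)+\int_{\Sigma'}K(X,Y)\big(F(X)-F(Y)\big)\,dY. \tag{3.3}$$
Here $\gamma_\varepsilon(x,t)=\omega(x-\varepsilon n,t)/\varepsilon\ge0$, and $\varepsilon K$ is the Poisson kernel, which vanishes for $t'\ge t$. Since $\omega$ decreases in time, $\gamma_\varepsilon\ge\gamma-C\varepsilon$ on $\Sigma$. By (F4),
$$0\le K\lesssim(\varepsilon+|X-Y|)^{-D-1},\qquad K\gtrsim r^{-D-1}\ \text{ if }\ \varepsilon\le r,\ \ |x-y|\le2r,\ \ r^2\le t-t'\le3r^2. \tag{3.4}$$

Fix a smooth probability density $\vartheta$ that is supported in $[1/4,2]$ and positive on $[1/2,1]$. Let $\vartheta_\tau$ denote convolution in time with $\tau^{-1}\vartheta(\cdot/\tau)$, and set
$$J_{\rho,\tau}=P_{\rho^2}\vartheta_\tau\quad(0<\tau\le\rho^2),\qquad J_\rho=J_{\rho,\rho^2}.$$
These operators commute with each other and act componentwise on vector fields. Their kernels are doubly stochastic, and $J_\rho(X,Y)$ is a $\rho$-bump in each variable. For bounded $f$ put
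$$O_\rho f(X)=\|f\|_\infty+\sum_{\rho\le R\le1}R^{-1}[|f|^2]_{R,X}^{1/2}.$$

**Lemma 3.1.** *Let $A\in\Psi^k$ with $k\in\{0,1\}$. Then*
$$|[A,J_{\rho,\tau}]f|\lesssim\rho^4\tau^{-1-k/2}\,O_\rho f. \tag{3.5}$$
*If $k=1$, then also $|AJ_\rho f|\lesssim O_\rho f$, and $[A,J_\rho]$ is bounded on $L^p$, $1\le p\le\infty$, uniformly in $\rho$. For $f$ in a bounded subset of $C^\infty(\Gamma)$ we have $|AJ_\rho f|\lesssim1$ and $|[A,J_{\rho,\tau}]f|\lesssim\rho^2$.*

*Proof.* The estimate $|AJ_\rho f|\lesssim O_\rho f$ follows from (F2) and causality. For the commutator we use Duhamel's formula,
$$[A,J_{\rho,\tau}]=\int_0^{\rho^2}P_{\rho^2-s}[A,\Delta_\Gamma]P_s\vartheta_\tau\,ds.$$
The assertions for smooth $f$ follow because $P_s$ is uniformly bounded on all Sobolev spaces of $\Gamma$.

One of $s$ and $\rho^2-s$ is at least $\tau/2$. So the integrand equals $P_{s_1}BP_{s_2}$, where $s_1+s_2=\rho^2-\tau/2$ and $B$ is the product of $[A,\Delta_\Gamma]\in\Psi^{k+1}$ and $P_{\tau/2}\vartheta_\tau$ in some order. By (F2) and (F3),
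$$|B(X,Y)|\lesssim1_{t>t'}(\sqrt\tau+|X-Y|)^{-D-k-1}\lesssim1+\sum_{\sqrt\tau\le r\le1}r^{-k-3}\,1_{0<t-t'<r^2}\,P_{r^2}(x,y),$$
with $r$ dyadic. The first bound and Schur's test give the $L^p$ statement. By the second bound and the semigroup law,
$$|P_{s_1}BP_{s_2}f(X)|\lesssim\|f\|_\infty+\sum_rr^{-k-3}\int_{t-r^2}^tP_{s_1+s_2+r^2}|f|(x,t')\,dt'.$$

Let $R=\max(r,\rho)$, so that $s_1+s_2+r^2$ is comparable to $R^2$. By the Cauchy–Schwarz inequality and the Gaussian bound, the last integral is at most
$$CrR\sum_{i\ge0}8^{-i}[|f|^2]^{1/2}_{2^iR,X}.$$
Hence the terms with $r\le\rho$ sum to at most $C\rho^2\tau^{-1-k/2}O_\rho f$. The other terms sum to at most $C\rho^{-k}O_\rho f$. Integration over $s$ gives (3.5). ∎

## 4. Regularity and uniqueness of the multiplier

Let Assumptions 1 and 2 hold. Let $\sigma=\xi\lambda$ be the polar decomposition of an arbitrary measure multiplier, with $|\xi|=1$ and $\lambda\ge0$. Write $q=\bar q$ and $v=1_\Sigma Gq$. Then $|v|\le1$ and $q=n\cdot v$. From (2.2) we obtain
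$$\int(1-\xi\cdot\nabla Sh)\,d\lambda\le\langle g,h-q\rangle\qquad\forall h\in\mathcal T. \tag{4.1}$$
We put $\ell=\log(2/\rho)$ and write $A\lessapprox B$ for $A\le C\ell^CB$.

### 4.1. Oscillation of the gradient

**Lemma 4.1.** *The measure $\lambda$ is concentrated on $\Gamma\times[0,T]$.*

*Proof.* By Lemma 3.1,
$$GJ_\rho q=J_\rho v+O(\rho)\quad\text{uniformly on }\Sigma. \tag{4.2}$$
So $|\nabla SJ_\rho q|\le1+C\rho$, and $\nabla SJ_\rho q\to\nabla\bar u$ pointwise in $\Omega\times[0,T]$. Insert $h=J_\rho q$ in (4.1). Fatou's lemma and (3.1) give $\int_{\Omega\times[0,T]}\omega\,d\lambda=0$, and $\omega$ is positive on this set. ∎

For a unit vector $e$ define
$$E(X,e)=1+\sum_{\rho\le R\le1}R^{-1}[1-e\cdot v]^{1/2}_{R,X},\qquad E(X)=\min_{|e|=1}E(X,e).$$
Since $|v-e|^2\le2(1-e\cdot v)$, we have $O_\rho(v-e)\lesssim E(\cdot,e)$. Inclusion of cylinders gives
$$E(Y,e)\lesssim(1+|X-Y|/\rho)^DE(X,e)\qquad\text{if }t'\le t. \tag{4.3}$$

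**Proposition 4.2.** *We have*
$$I(\rho):=\int[1-\xi(X)\cdot v]_{\rho,X}\,d\lambda(X)+\int_\Sigma[|q-q(X)|^2]_{\rho,X}\,dX\lesssim\rho^2\ell^4. \tag{4.4}$$
*In particular, $\int E(X,\xi(X))^2\,d\lambda\lessapprox1$.*

*Proof.* Let $J=J_{\rho,\tau}$ and insert $h=Jq$ in (4.1). On $\Sigma$ we have $GJq=Jv+[G,J]q$. At a point $X$ we split $q=n\cdot(v-\xi(X))+n\cdot\xi(X)$. Lemma 3.1 then gives
$$|[G,J]q(X)|\lesssim\rho^4\tau^{-1}E(X,\xi(X)).$$
Assumption 1 yields $|\langle z,Jq-q\rangle|\le\|J^*z-z\|_{L^1}\lesssim\rho^2$. Since $\int_\Sigma J(q^2)\le\int_\Sigma q^2$, we also have
$$2\langle q,q-Jq\rangle\ge\int_\Sigma\int J(X,Y)|q(X)-q(Y)|^2\,dY\,dX.$$
Altogether,
$$\begin{aligned}&\iint J(X,Y)\big(1-\xi(X)\cdot v(Y)\big)\,dY\,d\lambda(X)+\frac\alpha2\int_\Sigma\int J(X,Y)|q(X)-q(Y)|^2\,dY\,dX\\&\qquad\lesssim\frac{\rho^4}\tau\Big(1+\int E(X,\xi(X))\,d\lambda\Big).\end{aligned}$$

Both integrands on the left are nonnegative. Multiply by $\tau/\rho^2$ and sum over the $O(\ell)$ values $\tau=2^{-i}\rho^2\ge\rho^4$. The resulting kernel is at least $c\rho^{-D}$ on $C_\rho(X)$, except on the slab $t-t'<\rho^4$. This slab contributes $O(\rho^2)$ to $I(\rho)$. Thus
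$$I(\rho)\lesssim\rho^2\ell\Big(1+\int E(X,\xi(X))\,d\lambda\Big).$$

Let $B_\rho=1+\max_{\rho\le R\le1}I(R)^{1/2}/R$, which is finite. By Minkowski's inequality, $\|E(\cdot,\xi)\|_{L^2(\lambda)}\lesssim\ell B_\rho$. Applying the last display at every scale $R\ge\rho$ gives $B_\rho^2\lesssim\ell^2B_\rho$. Hence $B_\rho\lesssim\ell^2$. ∎

Since $q$ is bounded and $v=0$ for $t<0$, it follows for $R\ge\rho$ that
$$R^{-D}\iint_{|X-Y|<R}|q(X)-q(Y)|^2\lessapprox R^2,\qquad\lambda(\{t\le R^2\})\lessapprox R^2. \tag{4.5}$$
The first estimate, taken with $R=\rho$, shows that $q\in H^{s,s/2}(\Sigma)$ for all $s<1$.

### 4.2. The smoothed optimality system

From now on let
$$J=J_\rho,\qquad w=Jv,\qquad a=n\cdot w,\qquad b=w-an,\qquad\lambda_\rho=J^*\lambda.$$
These functions are smooth on $\Gamma\times\mathbb R$. We have $|w|\le1$, and $w=0$ for $t\le\rho^2/4$. Also $\lambda_\rho=0$ for $t\ge T$. By (4.3) and Proposition 4.2,
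$$\int E^2\lambda_\rho\lessapprox1. \tag{4.6}$$

Every function to which we apply $N_\varepsilon$ has $C^4$ norm bounded by a fixed power of $1/\rho$. We take $\varepsilon=\rho^m$, with $m$ fixed so large that $|NF-N_\varepsilon F|\lesssim\rho$ for all these functions.

**Lemma 4.3.** *Let $X=(x,t)$ with $t\le T$, let $|e|=1$, and write $E=E(X,e)$. Then, at $X$,*
$$|\partial^\beta(w-e)|\lesssim\rho^{1-|\beta|}E,\qquad|\partial^\beta(1-e\cdot w)|\lesssim\rho^{2-|\beta|}E^2. \tag{4.7}$$
*If $t>0$, then also*
$$\int K(X,Y)|a(X)-a(Y)|\,dY\lesssim\ell E, \tag{4.8}$$
$$b\cdot\nabla_\Gamma a\ge c_0-C\ell\,(|a|E+\rho E^2). \tag{4.9}$$

*Proof.* We have $w-e=J(v-e)$ and $f:=1-e\cdot w=J(1-e\cdot v)\ge0$. For $R\ge\rho$, the means of $|v-e|$ and of $1-e\cdot v$ over $C_R(X)$ are $O(RE)$ and $O(R^2E^2)$, respectively. The bump bounds for $J$ now give (4.7). They also give $[|w-e|]_{R,X}\lesssim RE$ for $R\ge\rho$.

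On $C_\rho(X)$ we have $|a(X)-a(Y)|\lesssim E|X-Y|$, by (4.3) and (4.7). By (3.4), this region contributes $O(E\log(1/\varepsilon))$ to (4.8). Each of the $O(\ell)$ larger dyadic shells contributes $O(E)$. This proves (4.8).

If $\rho E$ exceeds a small fixed constant, then $1+|\nabla_\Gamma a|\lesssim E\lesssim\rho E^2$, and (4.9) is trivial. Otherwise $e\cdot w(X)\ge1-C\rho^2E^2\ge0$. By (3.3),
$$e\cdot N_\varepsilon w(X)=\gamma_\varepsilon\,e\cdot w(X)+\int K(X,Y)\big(f(Y)-f(X)\big)\,dY.$$
Outside $C_\rho(X)$ we use $f(Y)\ge0$ and $f(X)\lesssim\rho^2E^2$. Inside we use $|f(Y)-f(X)|\lesssim\rho E^2|X-Y|$. This gives
$$e\cdot Nw(X)\ge\gamma(x)-C\ell\rho E^2.$$

Apply Lemma 3.1 to $v=(v-e)+e$. It shows that $|Nw|\lesssim E$ and, by (3.2), that $|\mathcal Cw|=|[\mathcal C,J]v|\lesssim\rho E$. Therefore
$$b\cdot\nabla_\Gamma a\ge b\cdot Nw+\kappa|b|^2-C\rho E.$$
Since $|b-e|\lesssim|a|+\rho E$, we obtain (4.9). ∎

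For a signed measure $\eta$ with $|\eta|\le\lambda$, put $\eta_\rho=J^*\eta$ and
$$\mathcal R_\eta(\zeta)=\int\eta_\rho\,w\cdot V\zeta=\int\eta_\rho\,(aN\zeta+b\cdot\nabla_\Gamma\zeta),\qquad\zeta\in C_c^\infty(\Gamma\times(0,\infty)).$$
Let $\Pi_\rho$ be the operator with kernel $\rho(\rho+|X-Y|)^{-D-1}$. It is uniformly bounded on every $L^p$.

**Lemma 4.4.** *We have*
$$\Big|\mathcal R_\eta(\zeta)-\int\xi\cdot VJ\zeta\,d\eta\Big|\lesssim\int\Big(|[J,V]\zeta|+E(\cdot,\xi)\,\Pi_\rho|\zeta|\Big)\,d\lambda, \tag{4.10}$$
*and $|\mathcal R_\lambda(\zeta)|\lessapprox\|\zeta\|_\infty$.*

*Proof.* With $f_X(Y)=J(X,Y)(\xi(X)-w(Y))$ we have
$$\mathcal R_\eta(\zeta)=\int\xi\cdot JV\zeta\,d\eta-\int\Big(\int f_X\cdot V\zeta\,dY\Big)\,d\eta(X).$$
By (4.3) and (4.7), $f_X$ is $\rho E(X,\xi(X))$ times a $\rho$-bump at $X$. So (F2) for $V^*$ gives (4.10). The right side of (4.10) is $\lessapprox\|\zeta\|_\infty$ by Lemma 3.1 and Proposition 4.2.

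Using (2.2) with $h=NJ\zeta$, we find $\int\xi\cdot VJ\zeta\,d\lambda=-\langle g,NJ\zeta\rangle$. The function $(NJ)^*1$ is uniformly bounded. Hence (F2) yields
$$\|(NJ)^*g\|_{L^1}\lesssim\|g\|_{L^1}+\iint\frac{|g(X)-g(Y)|}{(\rho+|X-Y|)^{D+1}}\,dX\,dY.$$
By (4.5) and Assumption 1, each dyadic shell contributes $\lessapprox1$ to the double integral. ∎

### 4.3. An entropy estimate

Fix a smooth, odd, nondecreasing function $\chi_0$ with $\chi_0'\ge1/2$ on $[-1,1]$ and $\chi_0=1$ on $[2,\infty)$. For $\delta\in[\rho,1]$ put
$$\chi=\chi_0(a/\delta),\qquad M=\eta_\rho\,a\chi,\qquad\zeta=\chi\,\theta(M).$$
We use two choices of $\eta$ and $\theta$:

- **(I)** $\eta=\lambda$ and $\theta(s)=1+\log(1+s/\rho)$. Here $M\ge0$.
- **(II)** $|\eta|\le\lambda$ and $\theta(s)=\tanh(s/\delta^2)$.

In both cases $0\le s\theta'(s)\le1$ for $s\ge0$. Also $|\theta(M)|\lesssim\ell$, because $\lambda_\rho\lesssim\rho^{-D}$. Define the nonnegative functions
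$$\Theta(s)=\int_0^sr\theta'(r)\,dr,\qquad\Psi(s)=\int_0^s\theta(r)\,dr,\qquad\mathcal B(s,s')=\int_{s'}^s(s-r)\theta'(r)\,dr,$$
$$W_1=\delta^{-1}\chi_0'(a/\delta)\,\eta_\rho\,\theta(M),\qquad W_2=\Theta(M)/a^2 .$$
The function $W_2$ is smooth, since $M/a^2$ and $\Theta(s)/s$ are smooth. We have
$$W_1+W_2\lessapprox\lambda_\rho/\delta,\qquad W_1|a|\lessapprox\lambda_\rho1_{|a|<2\delta},\qquad W_2|a|\le\lambda_\rho. \tag{4.11}$$

**Lemma 4.5.** *In both cases, with all integrals taken over $\Sigma'$,*
$$\begin{aligned}&\int\big(\Psi(|M|)+W_1\big)+\iint K(X,Y)\,\mathcal B\big(|M(X)|,|M(Y)|\big)\\&\qquad\lessapprox|\mathcal R_\eta(\zeta)|+\frac\rho\delta+\Big(\int_{|a|<2\delta}\lambda_\rho+\int W_2|a|\Big)^{1/2}.\end{aligned} \tag{4.12}$$

*Proof.* We bound the two parts of $\mathcal R_\eta(\zeta)$ from below.

*The tangential part.* We have $\eta_\rho\chi\nabla_\Gamma\theta(M)=a^{-1}\nabla_\Gamma\Theta(M)$. Since $\operatorname{div}_\Gamma(W_2ab)$ has integral zero,
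$$\int\eta_\rho\,b\cdot\nabla_\Gamma\zeta=\int(W_1+W_2)\,b\cdot\nabla_\Gamma a-\int W_2\,a\operatorname{div}_\Gamma b.$$
By (4.7) and (4.9), this is at least
$$c_0\int W_1-C\ell\int(W_1+W_2)(|a|E+\rho E^2). \tag{4.13}$$

*The normal part.* Replacing $N$ by $N_\varepsilon$ costs $O(\rho)$. In the following, a tilde denotes evaluation at $Y$, and all other functions are evaluated at $X$. Since $\eta_\rho a\zeta=|M|\theta(|M|)$,
$$\eta_\rho a(\zeta-\tilde\zeta)\ge|M|\big(\theta(|M|)-\theta(|\tilde M|)\big)+|\eta_\rho a|\,(|\chi|-|\tilde\chi|)\,\theta(|\tilde M|).$$
The first term on the right equals $\Theta(M)-\Theta(\tilde M)+\mathcal B(|M|,|\tilde M|)$. The second term is nonnegative if $|a|\ge2\delta$, because then $|\chi|=1$. Otherwise its modulus is at most $C\ell\lambda_\rho|a-\tilde a|$.

We now use (3.3), (4.8) and the identity $s\theta(s)=\Psi(s)+\Theta(s)$. They give
$$\eta_\rho aN_\varepsilon\zeta\ge\gamma_\varepsilon\Psi(|M|)+N_\varepsilon\Theta(M)+\int K\mathcal B\,dY-C\ell^2\lambda_\rho E\,1_{|a|<2\delta}. \tag{4.14}$$
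On the support of $M$, the factor $\gamma_\varepsilon$ is bounded below by a positive constant. The integral $\int_{\Sigma'}N\Theta(M)$ equals the integral over $\Omega$, at time $T+1$, of the caloric extension of $\Theta(M)\ge0$. It is therefore nonnegative, and $\int N_\varepsilon\Theta(M)\ge-C\rho$.

Add (4.13) to the integral of (4.14). By (4.6), (4.11) and the Cauchy–Schwarz inequality, the error terms are bounded by the right side of (4.12). ∎

**Proposition 4.6.** *We have $\|\lambda_\rho-\lambda_{2\rho}\|_{L^1(\Gamma\times\mathbb R)}\lessapprox\rho^{1/2}$.*

*Proof.* We use case (I). By Lemma 4.4 and (4.11), the right side of (4.12) is $\lessapprox1$. The term $W_1$ therefore gives
$$\int_{\Sigma\cap\{|a|\le\delta\}}\lambda_\rho\lessapprox\delta\qquad\text{for all }\delta\in[\rho,1]. \tag{4.15}$$

Now fix $\delta=\rho^{1/2}$ and put $F=(\rho+M)^{1/2}$. The inequality $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$ shows that $\mathcal B(M,\tilde M)\ge(F-\tilde F)^2$. Thus $\iint K(F-\tilde F)^2\lessapprox1$. We claim that, for $R\in\{\rho/2,2\rho\}$,
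$$\iint J_R(X,Y)(F-\tilde F)^2\lessapprox\rho. \tag{4.16}$$

Let $r=\rho\ell$. Pairs with $|X-Y|>r$ contribute $O(\rho)$ by Gaussian decay. Pairs with $t\le4r^2$ contribute $\lessapprox\rho^2$, by (4.5) and $(F-\tilde F)^2\le M+\tilde M$. Pairs with $t\ge T+1$ contribute nothing.

For any other pair, consider the points $Z=(x'',t'')$ with $|x''-x|<r$ and $2r^2<t-t''<3r^2$. They form a set of measure comparable to $r^D$. By (3.4), both $K(X,Z)$ and $K(Y,Z)$ are at least $cr^{-D-1}$ on this set. Averaging the triangle inequality over $Z$ gives
$$(F-\tilde F)^2\lesssim r\int\Big(K(X,Z)(F-F(Z))^2+K(Y,Z)(\tilde F-F(Z))^2\Big)\,dZ.$$
Integration against the doubly stochastic kernel $J_R$ proves (4.16).

Next let $A=\max(|a|,2\delta)$ and $\Lambda=M/A$. Then $0\le\Lambda\le\lambda_\rho$, with equality on the right where $|a|\ge2\delta$. By (4.5) and (4.15), $\|\lambda_\rho-\Lambda\|_{L^1}\lessapprox\rho^{1/2}$. If $\Lambda\ge\tilde\Lambda$, then
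$$(\Lambda-\tilde\Lambda)A=M-\tilde M+\tilde\Lambda(\tilde A-A),\qquad M-\tilde M\le2F|F-\tilde F|.$$
By symmetry we conclude that, in either case,
$$|\Lambda-\tilde\Lambda|\le2|F-\tilde F|\Big(\frac FA+\frac{\tilde F}{\tilde A}\Big)+\frac{\min(\Lambda,\tilde\Lambda)}{\delta}\,|a-\tilde a|.$$

We integrate this inequality against $J_R$. On bounded time intervals, a dyadic summation of (4.15) gives
$$\int F^2/A^2\lesssim1+\int_\Sigma\lambda_\rho/A\lessapprox1.$$
So by (4.16) the first term contributes $\lessapprox\rho^{1/2}$. In the second term we use $\min(\Lambda,\tilde\Lambda)\le\lambda_\rho(X)$. By (4.3) and (4.7), $\int J_R(X,Y)|a-\tilde a|\,dY\lesssim\rho E(X)$. This term therefore contributes $\lessapprox\rho/\delta=\rho^{1/2}$.

We have shown that $\|\lambda_\rho-J_R^*\lambda_\rho\|_{L^1}\lessapprox\rho^{1/2}$. The mollifiers commute, so
$$\lambda_\rho-\lambda_{2\rho}=(\lambda_\rho-J^*_{2\rho}\lambda_\rho)-(\lambda_{2\rho}-J_\rho^*\lambda_{2\rho}).$$
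The assertion follows by applying the estimate at the scales $\rho$ and $2\rho$. ∎

### 4.4. Proof of Theorem 2.3

*Regularity.* The functions $(J_\rho^*)^2\lambda$ converge weakly-$*$ to $\lambda$. Their successive differences are
$$f_\rho=(J_\rho^*+J_{2\rho}^*)(\lambda_\rho-\lambda_{2\rho}).$$
Proposition 4.6 and the bump bounds give
$$\|\partial^\beta f_\rho\|_{L^p}\lessapprox\rho^{1/2-|\beta|-D(1-1/p)}.$$
Thus $\sum_\rho f_\rho$ converges in $L^p$ if $p<2D/(2D-1)=(2d+2)/(2d+1)$. Hence $\lambda$ is a function in $L^p(\Sigma)$.

For $p=1$ we use the bound on $f_\rho$ when $\rho\le R$, and the bounds on its derivatives when $\rho>R$. This yields
$$\|\lambda_R-\lambda\|_{L^1}+R^{-D}\iint_{|X-Y|<R}|\lambda(X)-\lambda(Y)|\lesssim R^{1/2}\log^C(2/R). \tag{4.17}$$
So $\lambda\in W_1^s(\Sigma)$ for $s<1/2$. The regularity of $\bar q$ was shown after (4.5).

*The optimality system.* Letting $\rho\to0$ in (4.4) gives $\int_\Sigma(1-\xi\cdot v)\lambda=0$. Hence $\xi=v$ and $|v|=1$ almost everywhere on $\{\lambda>0\}$. This proves that $\sigma=\lambda v\,dS\,dt$ and that (2.3) holds.

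Conversely, let $\lambda\in L^1(\Sigma)$ solve (2.3). Test with $h=J_\rho q$ and pass to the limit, using (4.2) and dominated convergence. This gives $\int\lambda=-\langle g,q\rangle$. So $\lambda v\,dS\,dt$ is a measure multiplier.

*Uniqueness.* Let $\lambda^1v$ and $\lambda^2v$ be measure multipliers. Put $\lambda=(\lambda^1+\lambda^2)/2$ and $\eta=(\lambda^1-\lambda^2)/2$. Then $\lambda v$ is a measure multiplier, $|\eta|\le\lambda$, and $\eta$ satisfies (4.17). Moreover, $\int\eta\,v\cdot V\varphi=0$ for all $\varphi\in C_c^\infty(\Gamma\times(0,\infty))$.

We derive two bounds for $\mathcal R_\eta$. Fix $p>1$ with $\lambda\in L^p$, and let $p_1=2p/(p+1)>1$. Hölder's inequality and Proposition 4.2 give $\|\lambda E(\cdot,\xi)\|_{L^{p_1}}\lessapprox1$. So (4.10) yields
$$|\mathcal R_\eta(\varphi)|\lessapprox\|\varphi\|_{L^{p_1'}}. \tag{4.18}$$
By (4.7), $\int\lambda|w-v|\lessapprox\rho$. Together with (4.17) this yields
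$$|\mathcal R_\eta(\varphi)|=\Big|\int(\eta_\rho w-\eta v)\cdot V\varphi\Big|\lessapprox\rho^{1/2}\|V\varphi\|_\infty. \tag{4.19}$$

Take case (II) with $\delta=\rho^{1/32}$, and let $\rho\to0$ in such a way that $R=\rho^{1/4}$ is dyadic. The function $\zeta$ is bounded by $1$. As a function of $(\eta_\rho,a)$, it is Lipschitz continuous with constant $C\delta^{-2}$. For the variable $a$, this follows from $|M\theta'(M)|\le1$ and $|\partial_a(a\chi)|\lesssim|a|/\delta$.

Since $a=Jq+O(\rho)$, the estimates (4.5) and (4.17) give
$$\|\zeta-J_R\zeta\|_{L^1}\lessapprox\delta^{-2}R^{1/2}=\rho^{1/16}.$$
By Lemma 3.1, $\|VJ_R\zeta\|_\infty\lesssim1/R$. Apply (4.18) to $\zeta-J_R\zeta$ and (4.19) to $J_R\zeta$. We obtain
$$|\mathcal R_\eta(\zeta)|\lessapprox\rho^{1/(16p_1')}+\rho^{1/4}.$$

In case (II) we have $\Theta\lesssim\delta^2$. So (4.11) and (4.15) give
$$\int W_2|a|\lesssim\delta+\int_{\Sigma\cap\{|a|\le\delta\}}\lambda_\rho\lessapprox\delta .$$
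The right side of (4.12) is therefore bounded by a positive power of $\rho$. Since $\Psi(s)\ge s-\delta^2$, it follows that $\|M\|_{L^1}\to0$. But $M\to\eta|q|$ in $L^1$. Hence $\eta q=0$.

Finally,
$$\int_{\{q=0\}}\lambda\le\int_{\{|a|\le\delta\}}\lambda+\frac1\delta\int\lambda|a-q|\lessapprox\delta+\rho^{1/2}+\frac\rho\delta .$$
So $\lambda$, and with it $\eta$, vanishes almost everywhere on $\{q=0\}$. Thus $\eta=0$. ∎

## 5. Properties of the central path

We use the barrier functions of [15, 16]. For an order $r\ge1$ and $0<\mu\le1$, let $l_\mu(s)=-\mu\log s$ if $r=1$, and $l_\mu(s)=\mu^rs^{1-r}/(r-1)$ if $r>1$. Set $l_\mu(s)=\infty$ for $s\le0$. The functional
$$j(q)+\frac12\int_{\Omega_T}l_\mu(1-|\nabla Sq|^2)$$
is strongly convex, lower semicontinuous, and finite at $0$. Let $q_\mu$ be its minimizer, and put
$$u_\mu=Sq_\mu,\qquad g_\mu=j'(q_\mu),\qquad m_\mu=\mu^r(1-|\nabla u_\mu|^2)^{-r}.$$

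As in [16], the barrier multiplier may have an additional part if $u_\mu$ is not uniformly strictly feasible.

**Definition 5.1.** *A barrier multiplier is a measure $\sigma_\mu=m_\mu\nabla u_\mu\,dx\,dt+\sigma_\mu^0$ on $\overline\Omega_T$ such that*
$$\langle g_\mu,h\rangle+\int\nabla Sh\cdot d\sigma_\mu=0\quad\forall h\in\mathcal T,\qquad|\sigma^0_\mu|(\overline\Omega_T)\le-\langle g_\mu,q_\mu\rangle-\int_{\Omega_T}m_\mu|\nabla u_\mu|^2.$$

If $\|\nabla u_\mu\|_\infty<1$, differentiation in the direction $q_\mu$ shows that the last bound is zero, so $\sigma_\mu^0=0$.

**Theorem 5.2.** *Under Assumption 1, barrier multipliers exist and*
$$\frac\alpha2\|q_\mu-\bar q\|^2_{L^2(\Sigma)}\le j(q_\mu)-j(\bar q)\le C\mu.$$
*If Assumption 2 holds as well, then every choice of barrier multipliers satisfies*
$$\sigma_\mu\overset{*}{\rightharpoonup}\lambda\nabla\bar u\,dS\,dt\qquad\text{as }\mu\to0,$$
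*where $\lambda$ is the function from Theorem 2.3.*

*Proof.* Let $\|\nabla Sh\|_\infty<1$. The difference quotients of the barrier integrand in the direction $h-q_\mu$ are monotone and bounded above. Minimality and monotone convergence give
$$\langle g_\mu,h-q_\mu\rangle+\int_{\Omega_T}m_\mu\nabla u_\mu\cdot\nabla(Sh-u_\mu)\ge0. \tag{5.1}$$
Taking $h=0$ and using convexity of $j$, we find
$$\int m_\mu|\nabla u_\mu|^2\le-\langle g_\mu,q_\mu\rangle\le j(0)-\inf j.$$
Where $|\nabla u_\mu|^2\le1/2$ we have $m_\mu\le2^r$. So $m_\mu$ is bounded in $L^1(\Omega_T)$. By scaling, (5.1) extends to all feasible $h$. The argument of Lemma 2.2 now produces $\sigma_\mu^0$.

The primal estimate follows the argument of [16, Theorem 5.1]. We have
$$\int m_\mu(1-|\nabla u_\mu|^2)=\mu\int m_\mu^{1-1/r}\le C\mu .$$
With $h=\bar q$ in (5.1), this gives
$$j(q_\mu)-j(\bar q)\le\langle g_\mu,q_\mu-\bar q\rangle\le\int m_\mu\big(|\nabla u_\mu|-|\nabla u_\mu|^2\big)\le C\mu.$$
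Strong convexity gives the bound on $q_\mu-\bar q$. In particular, $g_\mu\to g$.

By the same estimate,
$$|\sigma_\mu|(\overline\Omega_T)\le-\langle g_\mu,q_\mu\rangle+C\mu.$$
So the family $\sigma_\mu$ is bounded, and each of its weak-$*$ cluster points as $\mu\to0$ satisfies (2.2). By Theorem 2.3 the only such measure is $\lambda\nabla\bar u\,dS\,dt$. ∎
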